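\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\myprop}{\texttt{ESB}}
\newcommand{\dotp}[2]{\left\langle #1,#2\right\rangle}

\title{Last-Iterate Efficiency of No-Regret Learning in Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that no-regret learners can meet the price of anarchy bound in each round of play, provided that the welfare of each round is made public. In every $(\lambda,\mu)$-smooth normal form game, our dynamics have polylogarithmic regret and welfare at least $\frac{\lambda}{1+\mu}\opt-\tilde O(1/t)$ at \emph{every} round $t$, although the strategies need not converge. A second algorithm uses only realized payoffs, and almost surely misses the bound by $\epsilon$ in only finitely many rounds. Without the public signal, the same goal is equivalent to reaching Nash equilibrium in all games, and we prove that it takes $2^{\Omega(\sqrt n)}$ rounds with $n$ players, even under exact feedback. Earlier guarantees for general smooth games, including the fast rates of Syrgkanis et al.~\cite{SALS}, hold only for the time average or for some iterate.
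\end{abstract}

\section{Introduction}

When selfish learners share a network or a market, will it work well tomorrow, or only on average over its lifetime? The difference matters to anyone who has to use it on a particular day. A road system that is gridlocked one day in ten can have excellent average welfare, and so can an auction whose allocation collapses once in every bidding cycle.

The theory of the price of anarchy speaks to the average. If no player has regret, the time-averaged welfare is eventually as high as that of the worst coarse correlated equilibrium~\cite{BHLR}, which in a $(\lambda,\mu)$-smooth game is at least $\frac{\lambda}{1+\mu}\opt$~\cite{Rough}. Syrgkanis et al.~\cite{SALS} showed that optimistic algorithms close the gap to this bound at the rate $O(1/T)$. Later work weakened the feedback~\cite{FLLST}, and reduced the individual regret to polylogarithmic~\cite{DFG} and recently to $O(\sqrt n\log d)$ for $n$ players with $d$ strategies~\cite{SP,HL}. In their auction experiments, Syrgkanis et al.\ also saw play oscillate under Hedge and become stable under Optimistic Hedge. This raises the hope that their welfare guarantee can be had round by round.

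What is known about single rounds is of two kinds. In general smooth games \emph{some} iterate is efficient~\cite{APFS,AS}, but nothing stops the players from leaving it. In special classes, such as zero-sum games~\cite{CLWZ} or potential games~\cite{AAEMS}, one can rely on convergence to Nash equilibrium or on the potential. That route is closed in general, since approximating a Nash equilibrium is PPAD-hard~\cite{CDT}. There are also trial-and-error rules that spend most of their time at the optimum of an interdependent game~\cite{MYP}, but they give up the no-regret property.

In this paper we ask whether no-regret dynamics can keep the welfare above the smoothness bound in all smooth games, even while the strategies keep moving. To our knowledge this question has not been considered before. Its answer depends on whether the players are told one number per round.

\paragraph{Contributions.}
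Suppose that the welfare of each round is announced at the end of the round. We give dynamics whose welfare at every round $t$ is at least $\frac{\lambda}{1+\mu}\opt-\tilde O(1/t)$. Up to logarithms, this is the dependence on time that~\cite{SALS} obtained for the average. Each player's regret is polylogarithmic, and the players do not know $\lambda$, $\mu$, $\opt$ or the horizon. The same dynamics approach the welfare of the worst coarse correlated equilibrium, or exceed it, in every game.

These dynamics rely on exact expected utilities, as provided in the model of~\cite{SALS}. We give a second algorithm that works with realized payoffs and has vanishing regret against arbitrary opponents. Over the whole infinite play, its expected number of rounds that miss the bound by $\epsilon$ is $\mathrm{poly}(n,\log d,1/\epsilon)$.

Finally, we show that the announcement cannot be dropped. If the players see only their own utilities, then last-iterate efficiency in all smooth games is equivalent to last-iterate convergence to Nash equilibrium in all games. We also prove an unconditional lower bound of $2^{\Omega(\sqrt n)}$ rounds. It allows randomization, unlimited computation and exact feedback, and so covers all the optimistic algorithms cited above.

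\section{Model and Welfare Benchmarks}\label{sec:model}

A game $G$ has $n\ge2$ players, each with $d\ge 2$ pure strategies and a utility function $u_i$ with values in $[0,1]$. The welfare of a pure profile $\s$ is $W(\s)=\sum_iu_i(\s)$, and $\opt=\max_\s W(\s)$. We identify a mixed profile $\w=(\w_1,\dots,\w_n)$ with its product distribution and write
\[
W(\w)=\E_{\s\sim\w}[W(\s)],\qquad V(\w)=W(\w)/n,\qquad g_{i,x}(\w)=\E_{\s\sim \w}[u_i(x,\s_{-i})-u_i(\s)].
\]
At round $t$ player $i$ picks $\w_i^t$ and then sees the vector $\uu_i^t=(\E_{\s\sim\w^t}[u_i(x,\s_{-i})])_x$, from which it can compute the gains $g_{i,x}(\w^t)=u^t_{i,x}-\dotp{\w_i^t}{\uu_i^t}$. Its regret is $r_i(T)=\max_x\sum_{t\le T}g_{i,x}(\w^t)$.

\paragraph{Feedback.}
The players initially know only $n$, $d$ and their own index. Under \emph{private feedback}, the model of~\cite{SALS}, player $i$ sees nothing but $\uu_i^t$. Under \emph{public welfare}, everyone also sees $W(\w^t)$ after round $t$.

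\paragraph{Benchmarks.}
Our main benchmark comes from smoothness, but the proofs use only the inequality that smoothness implies.

\begin{defn}[Smooth game~\cite{Rough}]
For $\lambda>0$ and $\mu\ge0$, we call $G$ $(\lambda,\mu)$-smooth if some profile $\s^*$ satisfies $\sum_iu_i(s_i^*,\s_{-i})\ge\lambda\opt-\mu W(\s)$ for all $\s$.
\end{defn}

\begin{defn}[Certified benchmark]
For $\Lambda\ge1$, a number $W^*$ is $\Lambda$-certified if there are $y_{i,x}\ge0$ with $\sum_{i,x}y_{i,x}\le\Lambda n$ such that $W(\s)+\sum_{i,x}y_{i,x}g_{i,x}(\s)\ge W^*$ for all $\s$.
\end{defn}

In a smooth game, $\frac{\lambda}{1+\mu}\opt$ is $1$-certified by $y_{i,s_i^*}=1/(1+\mu)$. In any game, linear programming duality shows that the welfare of the worst coarse correlated equilibrium is $\Lambda$-certified for some $\Lambda$ depending on the game (compare~\cite{NR}). We fix a $\Lambda$-certified $W^*$, which no algorithm will know, and let $V^*=W^*/n$. The defining inequality extends to mixed profiles by taking expectations. At a Nash equilibrium it gives $V^*\le1$, and summing it with weights gives the following form of the usual smoothness argument.

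\begin{proposition}\label{prop:weighted}
Let $a_s\ge0$ and $B\ge0$. If profiles $\w^s$ satisfy $\sum_sa_sg_{i,x}(\w^s)\le B$ for all $i,x$, then $\sum_sa_s(V^*-V(\w^s))\le\Lambda B$.
\end{proposition}

We call dynamics \emph{last-iterate efficient} if $\liminf_tW(\w^t)\ge W^*$.

\paragraph{Total variation.}
Write $\TV$ for total variation distance. We use the following standard facts, the last of which concerns nonzero nonnegative vectors:
\begin{equation}\label{eq:tv}
\begin{gathered}
|V(\w)-V(\w')|\le\TV(\w,\w'),\qquad \|g(\w)-g(\w')\|_\infty\le2\,\TV(\w,\w'),\\
\TV(\w,\w')\le\sum_i\TV(\w_i,\w_i'),\qquad \TV\Big(\frac q{\|q\|_1},\frac{q'}{\|q'\|_1}\Big)\le\frac{\|q-q'\|_1}{\|q\|_1}.
\end{gathered}
\end{equation}

\section{Fast Convergence to Efficiency in Every Round}\label{sec:fast}

This section assumes public welfare. We separate two tasks: finding a low-regret sequence that consists only of efficient profiles, and doing so without playing the inefficient profiles met along the way.

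An \emph{evaluation} of $\w$ tells each player $i$ the gains $g_{i,\cdot}(\w)$ and tells everyone $V(\w)$. A \emph{planner} is a procedure in which the players make a sequence of evaluations and then output a list of profiles. Each player chooses its own component of every profile from what it has been told, and the lengths of the sequence and of the list are public.

\begin{defn}[\myprop\ property]
Let $\alpha,\beta,\gamma\ge1$ be nondecreasing functions of $M$, with $\gamma$ integer valued and known to the players. A planner has the Efficient Schedule with Bounded regret (\myprop) property if, given a power of two $M\ge2$, it makes at most $\gamma M$ evaluations and outputs $\w^1,\dots,\w^{M'}$ with $M/2\le M'\le M$ such that, for all $k\le M'$ and all $i,x$,
\[
\sum_{s\le k}g_{i,x}(\w^s)\le\alpha\qquad\text{and}\qquad V(\w^k)\ge V^*-\frac\beta M .
\]
\end{defn}

The first $M$ iterates of an optimistic algorithm satisfy the first inequality, but the second is guaranteed only on average. Deleting the inefficient iterates does not help, since their gains may be what cancels the regret on the others.

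\subsection{From Planning to Playing}

\begin{theorem}\label{thm:reduction}
Any planner with the \myprop\ property yields public-welfare dynamics such that, for every round $t$ and player $i$,
\[
W(\w^t)\ge W^*-O\Big(\frac{n^2\beta\gamma}{t}\Big)\qquad\text{and}\qquad r_i(t)=O\big(n\alpha\gamma\log (2t)\big),
\]
where $\alpha,\beta,\gamma$ are evaluated at $4t$.
\end{theorem}

\begin{proof}
The players can evaluate any target $\w'$ while staying close to any base $\w$. At the profile in which each player $i$ uses $(1-\tau)\w_i+\tau\w_i'$, both $V$ and $g_{i,x}$ are polynomials in $\tau$ of degree at most $n$. So the players spend $n+1$ rounds at $\tau=k/(n^2M)$, $k=0,\dots,n$, and extrapolate to $\tau=1$. By~\eqref{eq:tv}, each of these rounds is within total variation $1/M$ of $\w$.

First run the planner for $M=2$ by playing its evaluations directly. This takes at most $2\gamma$ rounds, during which both claims are trivial because $W^*\le n$. Then proceed in epochs $M=2,4,8,\dots$. In epoch $M$, go in order through the list produced for $M$, and use each entry as the base for exactly $4\gamma(2M)$ evaluations. This is enough to run the planner for $2M$. Spare evaluations use the base as the target.

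Epoch $M$ lasts between $2M$ and $4(n+1)\gamma(2M)M$ rounds. Hence a round $t$ in this epoch satisfies $2M\le4t$ and $t=O(n\gamma M)$. Its profile has $V\ge V^*-(\beta+1)/M$, which is the first claim.

Now sum $g_{i,x}$ over any initial part of an epoch, and divide by the number $4(n+1)\gamma(2M)$ of rounds per entry. The completed entries contribute at most $\alpha$, the current entry at most $1$, and the perturbations at most $M\cdot 2/M$. There are $O(\log (2t))$ epochs up to round $t$, and the second claim follows.
\end{proof}

\noindent\textbf{Remark:} Cai et al.~\cite{CLWZ} recover the feedback at an unplayed profile when utilities are linear in the opponents' strategies. The extrapolation above is the degree-$n$ version of that idea. They use it to play the average strategy, which has no welfare guarantee in a general smooth game.

\subsection{Welfare-Conditioned Hedge}

Our planner has small regret both on the steps above and on the steps below every welfare threshold. By Proposition~\ref{prop:weighted}, small regret below the median forces the median to be nearly $V^*$ or higher. Small regret above the median then lets us discard the lower half.

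We combine three known ideas. Regret on subsequences is controlled with time selection functions~\cite{BM}. The welfare depends on the profile that is being chosen, so the players look for a forecast of it that fulfils itself, as in deterministic calibration~\cite{KF}. This forecast is a single number, so bisection finds it. Fast rates come from an implicit, or clairvoyant, update~\cite{PSS}, with a step size of order $1/\sqrt n$ as in~\cite{SP,HL}.

Let $K=M^2$ and $\eta=1/(2\sqrt n)$. For integers $-K\le\ell\le K$ let $\phi_\ell(f)=\min\{1,(Kf-\ell)_+\}$, and let $\F$ be the indexed family of the $4K+2$ functions $\phi_\ell$ and $1-\phi_\ell$. Player $i$ keeps weights $q^\phi_{i,x}$, initially $1/(d|\F|)$. For a forecast $f\in[0,1]$ and predicted gains $p\in[-1,1]^{n\times d}$, define the profile $\w(f,p)$ by
\begin{equation}\label{eq:profile}
w_{i,x}(f,p)\ \propto\ \frac1{dM}+\sum_{\phi\in\F}\phi(f)\,q^\phi_{i,x}\,e^{\eta\phi(f)p_{i,x}}.
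\end{equation}
Let $p[f]$ be the result of applying $p\mapsto g(\w(f,p))$ to $p=0$ a total of $\log_2M$ times, and let $\w[f]=\w(f,p[f])$. For $s=1,\dots,M$ repeat:
\begin{enumerate}
\item Bisect $[0,1]$ a total of $\lceil\log_2(21nM^4)\rceil$ times, keeping $V(\w[f])\ge f$ at the left endpoint and $V(\w[f])\le f$ at the right one. Let $f_s$ be the final left endpoint, $p^s=p[f_s]$ and $\w^s=\w[f_s]$.
\item Multiply each $q^\phi_{i,x}$ by $\exp(\eta\phi(f_s)p^s_{i,x})$.
\end{enumerate}
Let $\bar f$ be the $(M/2)$-th smallest of the $f_s$. Among the $M+1$ open intervals $(\ell/K,(\ell+1)/K)$ with $\lfloor K\bar f\rfloor-M-1\le\ell<\lfloor K\bar f\rfloor$, take the first that contains no $f_s$. Output, in order, the profiles $\w^s$ whose $f_s$ lies above this interval. The forecasts are public, and each player needs only its own rows of $q$ and $p$.

\begin{proposition}\label{prop:planner}
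Welfare-Conditioned Hedge has the \myprop\ property with $\alpha=2\sqrt n\ln(20dM^2)+1$, $\beta=2\Lambda\alpha+5$ and $\gamma=O(\log^2(nM))$.
\end{proposition}

The proof is in Appendix~\ref{app:planner}. Together with Theorem~\ref{thm:reduction}, it gives our main result.

\begin{corollary}\label{cor:main}
There are deterministic public-welfare dynamics, depending only on $n$ and $d$, such that in every $(\lambda,\mu)$-smooth game and at every round $t\ge 1$,
\[
W(\w^t)\ge\frac{\lambda}{1+\mu}\opt-O\Big(\frac{n^{5/2}\log^3(ndt)}{t}\Big)\qquad\text{and}\qquad r_i(t)=O\big(n^{3/2}\log^4(ndt)\big).
\]
In an arbitrary game the regret bound is the same, and the welfare bound holds for every $\Lambda$-certified $W^*$ with the error multiplied by $\Lambda$.
\end{corollary}

\section{Robustness to Adversaries and to Noise}\label{sec:robust}

The dynamics of Corollary~\ref{cor:main} can be protected against adversaries in the usual way. A player clips extrapolated values to their ranges, and switches permanently to Hedge if its regret ever exceeds the stated bound. This never happens in self-play, and it adds $O(\sqrt{T\log d})$ to the bound against arbitrary opponents.

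Noise is a more serious matter, because extrapolation can amplify errors by a factor of $(nt)^{O(n)}$. One might suspect that last-iterate efficiency is an artifact of exact arithmetic. To show that it is not, suppose that player $i$ sees only $\hat\uu_i^t\in[0,1]^d$ and a public $\hat V^t\in[0,1]$, whose means given the past are $\uu_i^t$ and $V(\w^t)$. The main example is realized feedback: $\s^t\sim\w^t$, $\hat u^t_{i,x}=u_i(x,\s^t_{-i})$ and $\hat V^t=W(\s^t)/n$.

\paragraph{The aspiration ladder.}
For each level $j\ge1$ let $K_j=2^j\lceil16n+\ln d\rceil$. Level $j$ has a public aspiration $\theta_j$, initially $2$, and private weights $q^j_{i,x}$, initially equal to the floor $\varphi_j=1/(dK_j^4)$. Link $j$ joins levels $j$ and $j+1$. Play proceeds in stages, starting at link $1$. A stage at link $j$, with $K=K_j$, runs as follows.
\begin{enumerate}
\item For $\tau=0,K^{-6},2K^{-6},\dots,1$, \emph{test} the profile $\w_i\propto(1-\tau)q_i^j+\tau q_i^{j+1}$ by playing it for $K^3$ rounds. The test fails if the average of $\hat V^t$ is at most $\min\{\theta_j,\theta_{j+1}\}$. Stop at the first failure. If there is none, end the stage and go to link $j+1$.
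\item After a failure, \emph{update}, with steps $e_j=(1-\tau)/K$ and $e_{j+1}=\tau/K$:
\begin{enumerate}
\item Play the failed profile $\w$ for another $e_jK_j^{11}+e_{j+1}K_{j+1}^{11}$ rounds (an integer). Let $\hat g_{i,x}$ be the average of $\hat u^t_{i,x}-\langle\w_i,\hat\uu_i^t\rangle$ over these rounds.
\item For $k\in\{j,j+1\}$, set $q^k_{i,x}\leftarrow\max\{q^k_{i,x}(1+e_k\hat g_{i,x}),\varphi_k\}$ and $\theta_k\leftarrow\theta_k-e_k/K_k^3$.
\item Go to link $\max\{j-1,1\}$.
\end{enumerate}
\end{enumerate}

The weight update is Prod~\cite{CMS} with a floor, which plays the role of fixed share~\cite{HW}. The only public information that the players use is one bit per test.

\begin{theorem}\label{thm:ladder}
If all players use the aspiration ladder, then for every $\epsilon>0$,
\[
\E\,\big|\{t\ge1:\ V(\w^t)<V^*-\epsilon\}\big|=O\big((n+\log d+\Lambda/\epsilon)^{14}\big).
\]
In particular $\liminf_tW(\w^t)\ge W^*$ almost surely. Moreover, for arbitrary sequences $\hat\uu_i^t$ and $\hat V^t$, the regret of player $i$ on $\hat\uu_i^1,\dots,\hat\uu_i^T$ is $O(T^{13/14}+(n+\log d)^{13})$.
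\end{theorem}

The idea is that each level learns only from profiles that failed its aspiration. It has little regret on them, so by Proposition~\ref{prop:weighted} its aspiration cannot sink much below $V^*$. Meanwhile, above the first link, play never moves more than one small step from a profile that has passed a test. The proof is in Appendix~\ref{app:ladder}, and we have not optimized the exponents. The true regret $r_i(T)$ exceeds the observed one by a martingale term, which is $O(\sqrt{T\log d})$ in expectation.

\section{Necessity of the Public Signal}\label{sec:lower}

In the auction studied in~\cite{SALS}, the auctioneer counts toward the welfare but makes no decisions. Players of this kind are what makes private feedback insufficient. Given a game $G$ with $n$ players and a profile $\s^*$, let $G[\s^*]$ be $G$ together with one \emph{bystander} for each player $i$, whose utility is $1-u_i(s_i^*,\s_{-i})$. The bystanders' strategies affect nobody.

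\begin{proposition}\label{prop:nash}
The game $G[\s^*]$ is $(\lambda,0)$-smooth with $\lambda\ge1/2$ and $\lambda\opt=n$, and its welfare satisfies
\begin{equation}\label{eq:bystander}
\lambda\opt-W(\w)=\sum_{i=1}^ng_{i,s_i^*}(\w).
\end{equation}
Hence private-feedback dynamics that are last-iterate efficient in all smooth games yield private-feedback dynamics whose Nash gap $\sum_i\max_xg_{i,x}(\w^t)$ tends to zero in all games, and conversely.
\end{proposition}

\begin{proof}
Adding up the $2n$ utilities gives $W=n-\sum_{i\le n}g_{i,s_i^*}$, so $n\le\opt\le2n$. The sum in the definition of smoothness is identically $n$, so we may take $\lambda=n/\opt$. Under private feedback, the trajectory of the original players in $G[\s^*]$ does not depend on $\s^*$. Their Nash gap is the maximum of~\eqref{eq:bystander} over the finitely many choices of $\s^*$. Conversely, in any smooth game $\frac{\lambda}{1+\mu}\opt-W(\w)$ is at most the Nash gap of $\w$.
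\end{proof}

For deterministic dynamics this reduction preserves rates. Thus polynomial-time private-feedback dynamics with error $\mathrm{poly}(d)\,t^{-\Omega(1)}$ in four-player smooth games would give a fully polynomial approximation scheme for two-player Nash equilibrium, which exists only if PPAD is solvable in polynomial time~\cite{CDT}. With many players, no complexity assumption is needed.

\begin{theorem}\label{thm:lower}
There is $c>0$ with the following property. For every large $n$ there is a distribution over games with $2n$ players and $O(\sqrt n)$ strategies, each $(\lambda,0)$-smooth with $\lambda\ge1/2$ and $\lambda\opt=n$, such that all private-feedback dynamics, even with shared randomness, satisfy
\[
\E\big[(\lambda\opt-W(\w^t))_+\big]\ge1\qquad\text{for every }t\le2^{c\sqrt n}.
\]
\end{theorem}

The theorem does not assume that the dynamics have low regret. On the same games, Corollary~\ref{cor:main} brings the error below $1/2$ for good after $\tilde O(n^{5/2})$ rounds.

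Known exponential query bounds for Nash equilibrium~\cite{Bab,Rub} concern pure queries or answers of limited accuracy. They do not apply here, since one exact expectation can reveal a whole table of discrete payoffs (see~\cite{HSEK}). Our proof, in Appendix~\ref{app:lower}, starts from the same idea of hiding all fixed points at the end of a long path~\cite{HPV}. It then adds a faint random copy of every piece that the path could have contained, which masks exact measurements.

\section{Discussion}

Under private feedback, efficiency in every round is as hard as Nash equilibrium. Once the welfare is public, the only fixed point that the players must search for is one-dimensional, and the guarantee is available at nearly the rate known for the average. Our upper bounds never use that $W$ is the sum of the utilities. They apply to any announced function from pure profiles to $[0,n]$ that has a certified benchmark, such as a suitably scaled revenue. We leave several questions open.

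\textbf{Optimal rates:} The regret in Corollary~\ref{cor:main} is polylogarithmic, whereas constant regret is possible without a per-round guarantee~\cite{SP,HL}. Can one have both? We also have no matching lower bound for the $1/t$ rate, or for the exponents in Theorem~\ref{thm:ladder}.

\textbf{Less coordination:} Both algorithms require the players to follow a common schedule. Is there a condition on individual algorithms, in the spirit of the \texttt{RVU} property of~\cite{SALS}, that implies last-iterate efficiency under public welfare?

\textbf{Specific games:} Our hard instances are artificial. Is the public signal needed in simultaneous auctions?

\newpage
\appendix
\begin{center}
\bf\Large Supplementary material for\\ ``Last-Iterate Efficiency of No-Regret Learning in Games''
\end{center}

\section{Proof of Proposition~\ref{prop:planner}}\label{app:planner}

Each of the $M$ steps tries $O(\log(nM))$ forecasts, at a cost of $\log_2M+1$ evaluations each. This gives $\gamma$. Let $Q_i=\sum_{\phi,x}q^\phi_{i,x}$, which is initially $1$.

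\begin{lemma}[Conditional regret]\label{lem:cond}
At all times $Q_i\le4$. For all $\phi\in\F$, $k\le M$ and $i,x$, we have $\sum_{s\le k}\phi(f_s)g_{i,x}(\w^s)\le\alpha$.
\end{lemma}

\begin{proof}
Replacing $p$ by $p'$ multiplies the right side of~\eqref{eq:profile} by a factor $e^{h_{i,x}}$ with $|h_{i,x}|\le\eta\|p-p'\|_\infty$. By Hoeffding's lemma, with expectations over $x\sim\w_i(f,p)$,
\[
\mathrm{KL}\big(\w_i(f,p)\,\|\,\w_i(f,p')\big)=\ln\E[e^{h_{i,x}}]-\E[h_{i,x}]\le\tfrac12\eta^2\|p-p'\|_\infty^2 .
\]
Summing over the players and applying Pinsker's inequality gives
\begin{equation}\label{eq:contract}
\TV(\w(f,p),\w(f,p'))\le\tfrac14\|p-p'\|_\infty .
\end{equation}
So $p\mapsto g(\w(f,p))$ is a $\frac12$-contraction, and $\|g(\w^s)-p^s\|_\infty\le1/M$. Since $\sum_xw^s_{i,x}g_{i,x}(\w^s)=0$, it follows that $\dotp{\w_i^s}{p_i^s}\le1/M$.

Let primes denote values after step $s$. The normalizing constant of $\w_i^s$ in~\eqref{eq:profile} is $Z=\frac1M+\sum_{\phi,x}\phi(f_s)(q^\phi_{i,x})'\le1+Q_i'$. Using $1-e^{-z}\le z$,
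\[
Q_i'-Q_i\le\eta\sum_{\phi,x}\phi(f_s)(q^\phi_{i,x})'p^s_{i,x}=\eta\Big(Z\dotp{\w_i^s}{p_i^s}-\frac1{dM}\sum_xp^s_{i,x}\Big)\le\frac{Q_i'+2}{2M}.
\]
Hence $Q_i+2\le3(1-\frac1{2M})^{-M}\le6$ throughout. Each weight is therefore at most $4$, so $\eta\sum_{s\le k}\phi(f_s)p^s_{i,x}\le\ln(4d|\F|)\le\ln(20dM^2)$. Replacing $p^s$ by $g(\w^s)$ changes the sum by at most $1$.
\end{proof}

\begin{lemma}[Accurate forecasts]
For every $s$, $|V(\w^s)-f_s|\le1/M$.
\end{lemma}

\begin{proof}
Each $\phi$ is $K$-Lipschitz, the map $a\mapsto ae^{\eta ap_{i,x}}$ is $\frac52$-Lipschitz on $[0,1]$, and $Q_i\le4$. The normalizing constants in~\eqref{eq:profile} are at least $1/M$. So~\eqref{eq:tv} gives
\[
\TV(\w(f,p),\w(f',p))\le\Delta:=10nM^3|f-f'| .
\]
Let $D_l$ be the total variation between the profiles for $f$ and $f'$ after $l$ iterations on $p$. Then $D_0\le\Delta$, and $D_l\le\Delta+D_{l-1}/2$ by~\eqref{eq:tv} and~\eqref{eq:contract}. Thus $D_l\le2\Delta$, and $V(\w[f])-f$ is $21nM^3$-Lipschitz in $f$. It is nonnegative at $0$ and nonpositive at $1$, so it has a zero in the final bisection interval, whose length is at most $1/(21nM^4)$.
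\end{proof}

We can now bound the median. The function $1-\phi_{\lceil K\bar f\rceil}$ equals $1$ for $f\le\bar f$ and vanishes for $f\ge\bar f+1/M$. It therefore gives total weight at least $M/2$ to the steps, and only to steps with $V(\w^s)\le\bar f+2/M$. By Lemma~\ref{lem:cond} and Proposition~\ref{prop:weighted},
\[
\bar f\ge V^*-\frac{2+2\Lambda\alpha}{M}.
\]
Finally, let $\ell\ge-M-1\ge-K$ index the empty interval chosen by the planner. Then $\phi_\ell(f_s)$ is $1$ if $\w^s$ is output and $0$ otherwise, so Lemma~\ref{lem:cond} bounds the regret of every prefix of the list by $\alpha$. Also $\bar f-2/M\le(\ell+1)/K\le\bar f$. Hence at least $M/2$ profiles are output, and each has $V(\w^s)\ge\bar f-3/M\ge V^*-\beta/M$. \qed

\section{Proof of Theorem~\ref{thm:ladder}}\label{app:ladder}

Level $k$ is updated only at links $k-1$ and $k$, so its steps satisfy $e_k\le2/K_k$. Let $E_k=K_k^3(2-\theta_k)$ be the sum of its steps so far. An update requires $\theta_k\ge0$, so $E_k\le2K_k^3+1$ at all times.

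\paragraph{First part: regret.}
Everything in this part holds for arbitrary feedback.

\begin{lemma}\label{lem:count}
There are $O(K_j^4)$ stages at link $j$. In total they contain $O(K_j^{10})$ tests, $O(K_j^{13})$ test rounds and $O(K_j^{14})$ rounds.
\end{lemma}

\begin{proof}
Each update at link $j$ adds $1/K_j$ to $E_j+E_{j+1}\le27K_j^3$, so there are at most $27K_j^4$ of them. Between two advances from link $j$ there is an update at link $j+1$. This bounds the number of stages. A stage has at most $K_j^6+1$ tests of $K_j^3$ rounds, and an update takes between $K_j^{10}$ and $2^{11}K_j^{10}$ rounds.
\end{proof}

\begin{lemma}\label{lem:prod}
Over any run of consecutive updates of level $k$ whose steps sum to $S$, we have $\sum e_k\hat g_{i,x}\le K_k+2S/K_k$ for all $i,x$.
\end{lemma}

\begin{proof}
In an update at link $j$, the vector $e_jq_i^j+e_{j+1}q_i^{j+1}$ is proportional to $\w_i$, and $\dotp{\w_i}{\hat g_i}=0$. So the multiplication preserves the total weight of player $i$. The floor then adds at most $e_k\varphi_k$ to each weight of level $k$. Hence at all times
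\begin{equation}\label{eq:mass}
\sum_k\|q_i^k\|_1\le\sum_kd\varphi_k(1+E_k)\le\sum_k\frac3{K_k}\le1 .
\end{equation}
Over the run, $\ln q^k_{i,x}$ therefore grows by at most $\ln(1/\varphi_k)=\ln d+4\ln K_k\le K_k$. Each update raises it by at least $\ln(1+e_k\hat g_{i,x})\ge e_k\hat g_{i,x}-e_k^2$, and $\sum e_k^2\le2S/K_k$.
\end{proof}

Let $J$ be the highest link reached by round $T$. By the choice of the lengths in step 2(a), the completed updates contribute
\[
\sum_{k\le J+1}K_k^{11}\sum e_k\hat g_{i,x}\le\sum_{k\le J+1}K_k^{11}\Big(K_k+\frac{2E_k}{K_k}\Big)=O(K_J^{13})
\]
to the regret against $x$. The tests and a possible unfinished update take $O(K_J^{13})$ rounds. If $J\ge2$, a test was passed at link $J-1$, so $\theta_k<1$ for some $k\in\{J-1,J\}$. Then $E_k>K_k^3$, and $T\ge E_kK_k^{11}\ge K_{J-1}^{14}$. In all cases the regret is $O(K_1^{13}+T^{13/14})$.

\paragraph{Second part: welfare.}
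Call link $j$ \emph{accurate} if each of its test averages is within $1/K_j$ of the true $V$, and each of its estimates $\hat g_{i,x}$ is within $1/K_j$ of the true gain. Link $0$ is accurate by convention. Every test and update starts at a stopping time, with its profile and length already determined. So the Azuma--Hoeffding inequality and Lemma~\ref{lem:count} give
\begin{equation}\label{eq:fail}
\Pr[\text{link $j$ is not accurate}]\le O(K_j^{10})e^{-2K_j}+O(ndK_j^4)e^{-K_j^8/2}=O(K_j^{10}e^{-2K_j}).
\end{equation}

\begin{lemma}[Aspirations stay high]\label{lem:asp}
If links $k-1$ and $k$ are accurate, then $\theta_k\ge V^*-9\Lambda/K_k$ at all times.
\end{lemma}

\begin{proof}
Write $K=K_k$, and let $\theta$ be the current value of $\theta_k$. We may assume $\theta<1$, so that $E_k>K^3$. Take the shortest run of most recent updates of level $k$ whose steps sum to some $S\ge K^2$. Then $S\le2K^2$, so the aspiration was at most $\theta+2/K$ before each of them. Each of their profiles failed a test, and so has $V\le\theta+4/K$. By Lemma~\ref{lem:prod} and accuracy, the true gains over the run satisfy $\sum e_kg_{i,x}\le K+4S/K\le5S/K$. Proposition~\ref{prop:weighted} now gives $V^*-\theta-4/K\le5\Lambda/K$.
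\end{proof}

\begin{lemma}[Play stays high]\label{lem:safe}
If $j\ge2$ and links $j-2,\dots,j+1$ are accurate, then every profile played at link $j$ has $V\ge V^*-21\Lambda/K_j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:asp} for levels $j-1$, $j$ and $j+1$, any profile that passes a test at link $j-1$ or $j$ has $V\ge V^*-18\Lambda/K_j-2/K_j$.

The first profile of a stage at link $j$ is the normalization of $q^j$, and it has already passed such a test. Indeed, if the previous stage was at link $j-1$, this profile passed the last test of that stage. Otherwise the previous stage was at link $j+1$. Then the most recent earlier stage at link $j$ passed all its tests, and only levels above $j$ have been updated since.

Every other profile in the stage is one step in $\tau$ after a profile that has just passed. By~\eqref{eq:mass}, this step changes each player's unnormalized vector by at most $K_j^{-6}$ in $\ell_1$. The vector has norm at least $K_{j+1}^{-4}$. By~\eqref{eq:tv}, $V$ changes by at most $16n/K_j^2\le1/K_j$.
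\end{proof}

Link $1$ and the links with $K_j<21\Lambda/\epsilon$ account for $O((K_1+\Lambda/\epsilon)^{14})$ rounds. By Lemma~\ref{lem:safe}, any other link $j$ has a round with $V<V^*-\epsilon$ only if one of the links $j-2,\dots,j+1$ is not accurate. By~\eqref{eq:fail}, the expected number of such rounds is at most $\sum_jO(K_j^{24}e^{-K_j/2})=O(1)$. This proves the bound. A count with finite expectation is almost surely finite, and taking $\epsilon=1,\frac12,\frac13,\dots$ gives the statement about the limit. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Norms in this section are Euclidean, and $o(1)$ refers to $n\to\infty$. Let $C$ be a large absolute constant, and let $m$ be the largest integer for which $k=40000m$ satisfies $Ck^2\le n$. Thus $m=\Theta(\sqrt n)$. Set
\[
T=\lfloor2^{m/5}\rfloor,\quad Q=nkT,\quad J_q=4+q(m+8),\quad L=J_{Q+1},\quad\rho=\tfrac1{25},\quad\sigma=m^{-2}.
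\]

\paragraph{The path.}
Fix unit \emph{code vectors} $c(b)\in\R^k$, for $b\in\{0,1\}^m$, whose pairwise inner products are at most $1/100$ in absolute value. Normalized random sign vectors have this property with positive probability. We use two consequences.
\begin{itemize}
\item[(S)] A point of the segment between code vectors $v$ and $v'$ is at distance at least $0.4$ from the convex hull of $0$ and all other code vectors. To see this, take inner products with whichever of $v,v'$ has weight at least $1/2$.
\item[(O)] Associate with each word of $m+1$ bits the segment from the code vector of its first $m$ bits to that of its last $m$ bits. Then any point is within $4\rho$ of the segments of at most $8$ words. Indeed, any two such segments share an endpoint by (S), and each code vector is an endpoint for at most $4$ words.
\end{itemize}
Let $b_1,b_2,\dots$ be independent uniform bits. Put $v_0=0$ and $v_j=c(b_j\cdots b_{j+m-1})$. Let $\pi$ be the piecewise linear path with $\pi(j)=v_j$, and with $\pi(a)=0$ for $a\le0$. Let $P_j=[v_{j-1},v_j]$ be its $j$-th segment.

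\paragraph{The map.}
The following map is a variant of the constructions in~\cite{HPV,LS}, written as a sum of local pieces. Let $\psi_0=0$ and $\psi_j(z)=(4-\mathrm{dist}(z,P_j)/\rho)_+$ for $j\ge1$. Define the functions
\[
S_j=\max\{1,\psi_{j-1}+\psi_j+\psi_{j+1}\},\quad a_j=j+\frac{\psi_{j+1}-\psi_{j-1}}{S_j},\quad D_j=4-\max\{\psi_{j-1},\psi_j,\psi_{j+1}\}.
\]
Writing $[\,\cdot\,]_a^{a'}$ for clipping to the interval $[a,a']$, let
\[
H_j=\frac{\psi_j}{S_j}\,[3-D_j]_0^1\ \pi\big(a_j+[9-6D_j]_{-3}^3\big),\qquad \Phi=\sum_{j=1}^LH_j .
\]
Each $H_j$ has norm at most $1$, is Lipschitz with an absolute constant, and vanishes where $\psi_j=0$.

\begin{lemma}[No early fixed points]\label{lem:field}
Suppose that $v_1,\dots,v_{L+4}$ are distinct. Then $\Phi$ is Lipschitz with an absolute constant and $\|\Phi\|\le2$. If moreover $\psi_L(z)=0$, then $\|\Phi(z)\|\le1$ and $\|\Phi(z)-z\|\ge\rho$.
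\end{lemma}

\begin{proof}
By (S), at any point at most two of $\psi_1,\dots,\psi_{L+4}$ are positive, and their indices are consecutive. This gives the first claim.

Let $\psi_L(z)=0$. If $\psi_j(z)\le1$ for all $j<L$, then $\Phi(z)=0$, while $\|z\|\ge3\rho$ because $0\in P_1$. Otherwise fix $j<L$ with $\psi_j(z)>1$, and let $\Gamma=P_1\cup\dots\cup P_{L+4}$. The indices $l\le L+4$ with $\psi_l(z)>0$ are then all below $L$. They share the same values of $S_l$, of $a_l=a$ and of $D_l=D=\mathrm{dist}(z,\Gamma)/\rho<3$, and their factors $\psi_l/S_l$ sum to $1$. Thus
\[
\Phi(z)=[3-D]_0^1\ \pi\big(a+[9-6D]_{-3}^3\big),\qquad |a-j|\le1,
\]
which has norm at most $1$. There are three cases.
\begin{itemize}
\item If $D\le1$, then $\Phi(z)$ lies in the convex hull of $v_{j+2},v_{j+3},v_{j+4}$, on a segment of the path. By (S), $\|\Phi(z)-z\|\ge0.4-3\rho\ge\rho$.
\item If $1<D\le2$, then $\Phi(z)\in\Gamma$, so $\|\Phi(z)-z\|\ge D\rho\ge\rho$.
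\item If $2<D<3$, then $\Phi(z)$ lies between $0$ and $\pi(a-3)$. For $j=1$ it equals $0\in\Gamma$, and we argue as in the second case. For $j\ge2$ it lies in the convex hull of $v_0,\dots,v_{j-2}$, and (S) applied to $P_j$ gives the bound of the first case. \qedhere
\end{itemize}
\end{proof}

\paragraph{The game.}
The piece $H_j$ depends only on the vertices with indices from $j-4$ to $j+4$. So $H_1,\dots,H_4$ are determined by $b_1,\dots,b_{m+7}$. For $j\ge5$, $H_j$ is a function $H_{\omega_j}$ of the word $\omega_j=b_{j-4}\cdots b_{j+m+3}$ alone, and the formula defines $H_\omega$ for every $\omega\in\{0,1\}^{m+8}$. Take standard Gaussians $\xi_\omega$, independent of each other and of the bits, and let
\[
\Xi=\sigma\sum_\omega\xi_\omega H_\omega,\qquad F(z)=\Phi(z)+\Xi(z)-z .
\]
Let $\mathcal G$ be the event that $v_1,\dots,v_{L+4}$ are distinct and $\max_\omega|\xi_\omega|\le2\sqrt m$. Two windows of $m$ bits at different positions coincide with probability $2^{-m}$, even if they overlap. Hence
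\[
\Pr[\mathcal G]\ge1-(L+4)^22^{-m}-2^{m+9}e^{-2m}=1-o(1).
\]
By (O), at most $2^{10}$ of the $H_\omega$ are nonzero at any point, so $\sup_z\|\Xi(z)\|=O(m^{-3/2})$ on $\mathcal G$.

The game $G$ has $n$ players, whose strategies are the $2k$ signed coordinate vectors of length $\sqrt k$ in $\R^k$. Their convex hull contains the unit ball. With $\bar s_{-i}$ the average of the other players' vectors, let
\[
u_i(\s)=\frac12+\frac{\dotp{s_i}{F(\bar s_{-i})}}{8k}.
\]
On $\mathcal G$ and for large $n$ we have $\|F(\bar s_{-i})\|\le3+\sqrt k$, so $u_i\in[0,1]$. For a mixed profile let $z(\w)=\frac1n\sum_i\E[s_i]$.

\begin{lemma}[A common profitable deviation]\label{lem:gap}
For large enough $C$ and $n$, the following holds on $\mathcal G$. If $\psi_L(z(\w))=0$, then some strategy $x$ has $\sum_{i\le n}g_{i,x}(\w)\ge n\rho^2/(16k)$.
\end{lemma}

\begin{proof}
Write $z=z(\w)$. By independence, $\E\|\bar s_{-i}-z\|\le\sqrt{k/(n-1)}+2\sqrt k/n\le3\sqrt{k/n}$. Since $\Phi$ is Lipschitz, $\E[F(\bar s_{-i})]$ is within $\delta=O(\sqrt{k/n}+m^{-3/2})$ of $\Phi(z)-z$. Therefore
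\[
\sum_ig_{i,x}(\w)=\frac1{8k}\sum_i\dotp{x-\E[s_i]}{\E[F(\bar s_{-i})]}\ge\frac n{8k}\Big(\dotp{x-z}{\Phi(z)-z}-2\sqrt k\,\delta\Big).
\]
By Lemma~\ref{lem:field}, $\Phi(z)$ is a convex combination of strategies, so the last inner product is at least $\|\Phi(z)-z\|^2\ge\rho^2$ for some $x$. Finally, $2\sqrt k\,\delta=O(C^{-1/2}+m^{-1})\le\rho^2/2$.
\end{proof}

\paragraph{Hiding the end of the path.}
Fix the random seed of the dynamics, and extend them arbitrarily to feedback outside $[0,1]$. The next proof compares the play with an idealized process, as in lower bounds for randomized optimization~\cite{WS}.

\begin{lemma}\label{lem:hide}
Uniformly over $t\le T$ and over all dynamics, $\Pr[\psi_L(z(\w^t))>0]=o(1)$.
\end{lemma}

\begin{proof}
Let the $n$ players pool their feedback, and reveal $b_1,\dots,b_{m+7}$ to them. Let $X_J\in\R^{2^{m+8}}$ be the sum of the indicator vectors of $\omega_5,\dots,\omega_J$. Then
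\[
F(z)=\sum_{j\le4}H_j(z)-z+\sum_\omega(X_L+\sigma\xi)_\omega H_\omega(z).
\]
The feedback in one round is determined by the $n$ vectors $\E[F(\bar s_{-i})]$, and hence by $nk$ known linear functionals of $X_L+\sigma\xi$. So $\w^1,\dots,\w^T$ are determined by the revealed bits and $Q$ adaptively chosen measurements $\dotp{h_q}{X_L+\sigma\xi}$. By Gram--Schmidt, with padding if needed, we may take the $h_q$ to be orthonormal. Given all the bits, the $q$-th answer is then $\dotp{h_q}{X_L}+\sigma\zeta_q$, where the $\zeta_q$ are independent standard Gaussians.

In the \emph{ideal} process, the $q$-th answer is instead $\dotp{h_q}{X_{J_q}}+\sigma\zeta_q$. By induction, the revealed bits and the first $q-1$ ideal answers are functions of $\zeta$ and of the bits up to position $J_{q-1}+m+3$. For $j\ge J_q$, the word $\omega_j$ starts at position $j-4\ge J_{q-1}+m+4$. It is therefore uniform and independent of those answers, and so of the unit vector $h_q$. By Cauchy--Schwarz, in the ideal process
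\[
\E\,|\dotp{h_q}{X_L-X_{J_q}}|\le L\,2^{-m/2}.
\]
Two Gaussians with variance $\sigma^2$ whose means differ by $\Delta$ are within total variation $|\Delta|/\sigma$. Run both processes with the same bits, and couple their answers optimally for as long as they agree. They then ever disagree with probability at most $QL2^{-m/2}/\sigma=\mathrm{poly}(m)\,2^{-m/10}=o(1)$.

Since $L=J_{Q+1}$, the word $\omega_L$ is uniform and independent of the entire ideal transcript. By (O), the ideal probability that $\psi_L(z(\w^t))>0$ is at most $8\cdot2^{-(m+1)}$.
\end{proof}

\paragraph{Conclusion.}
Draw $G$ conditioned on $\mathcal G$, draw a strategy $x^*$ independently and uniformly, and play $G[\s^*]$ with $\s^*=(x^*,\dots,x^*)$. By Proposition~\ref{prop:nash}, this game has the required smoothness. The trajectory of the original players is independent of $x^*$. Fix $t\le T$. By Lemmas~\ref{lem:gap} and~\ref{lem:hide}, with probability at least $1/2$ some $x$ has $\sum_{i\le n}g_{i,x}(\w^t)\ge n\rho^2/(16k)$, and $x^*$ equals this $x$ with probability $1/(2k)$. By~\eqref{eq:bystander},
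\[
\E\big[(\lambda\opt-W(\w^t))_+\big]\ge\frac12\cdot\frac1{2k}\cdot\frac{n\rho^2}{16k}\ge\frac{C\rho^2}{64}\ge1
\]
when $C$ is large enough. Averaging over the seed and recalling that $T=2^{\Omega(\sqrt n)}$ completes the proof. \qed

\end{document}
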